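\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}[2]{\mathrm{D}(#1\|#2)}

\begin{document}
\title{The Distance of Capacity from Submodularity for Discrete Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by input symbol selection for discrete memoryless channels (DMCs), we regard capacity as a function $C$ of the nonempty set of inputs in use. This function is known not to be submodular, and we ask how far it is from the nearest function that is. For every DMC with $n$ inputs and every $\alpha\ge1$, we construct a submodular function that lies between $C-(\log n)/(2\alpha)$ and $\alpha C$. It is the maximal leakage of a single modified transition matrix. We deduce that, once any one symbol is required to be in use, capacity is within a factor $O(\sqrt{\log n})$ of a monotone submodular function. We give channels for which a factor $\Omega(\sqrt{\log n/\log\log n})$ is necessary. The worst-case additive distance is $\Theta(\log n)$, although no single submodularity inequality fails by more than one bit. For $T$ parallel binary-output channels, the worst-case additive error that must accompany a factor $\alpha$ is $\Theta(T/\alpha)$.
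\end{abstract}

\section{Introduction}

We study the capacity of a Discrete Memoryless Channel (DMC) as a set function of its input symbols. For a channel with $n$ inputs and a subset $\R$ of them, let $C(\R)$ be the capacity when the transmitter is confined to $\R$. Egger, Bitar, Wachter-Zeh, G\"und\"uz and Weinberger \cite{egger} consider maximizing $C(\R)$ under a bound on $|\R|$, as a way to limit transceiver complexity. A version based on the cut-off rate appears in \cite{mezghani}. It is shown in \cite{egger} that $C$ is not submodular, unlike the antenna selection objective of \cite{konar}, and approximate submodularity is mentioned there as a direction for research. A counterexample, however, leaves open whether a slight change of the objective would restore diminishing returns. We therefore ask how far $C$ is from the nearest submodular function, and how multiplicative error can be traded for additive error. We are not aware of earlier results on this question.

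Distances to submodularity have been studied for general set functions. A function that violates the submodularity inequalities by at most $\varepsilon$ is within $O(n^2\varepsilon)$ of a submodular one \cite{chierichetti}. This says nothing about capacity, whose range is only $[0,\log n]$. A monotone subadditive function is within a factor $\tilde O(\sqrt n)$ of a monotone submodular one \cite{goemans,badanidiyuru}. Since $e^C$ is subadditive, this gives an additive approximation of $C$ with error $(1/4+o(1))\log n$. On the multiplicative side, a constant approximates $1+C$ within a factor $1+\log n$, and these general results do not improve on that order.

The work closest to ours concerns the sum $\sum_y\max_{x\in\R}W(y|x)$. Its logarithm is the capacity of order infinity \cite{sibson}, the minimax regret \cite{shtarkov}, and the maximal leakage \cite{issa}. Barman and Fawzi \cite{barman} used the submodularity of this sum to approximate the best one-shot code. Maximal leakage itself can be far from Shannon capacity. An erasure channel that delivers its input with probability $1/\log n$ has capacity one nat and maximal leakage $(1-o(1))\log n$.

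In this work, we show that one modification of the transition matrix repairs this for all subsets at once. For every $\alpha\ge1$, the leakage of the modified matrix lies between $C-(\log n)/(2\alpha)$ and $\alpha C$ on nonempty sets (Theorem~\ref{thm:leak}). The case $\alpha=1$ of the theorem places $e^C$ within a factor $n^{1/3}$ of a submodular function, below the general $\tilde O(\sqrt n)$. If one arbitrary symbol is always kept, a purely multiplicative factor $O(\sqrt{\log n})$ suffices (Theorem~\ref{thm:mult}). Conversely, there are channels for which every submodular function incurs a factor $\Omega(\sqrt{\log n/\log\log n})$, and channels for which it incurs an additive error $\Omega(\log n)$ (Theorem~\ref{thm:lower}). For parallel binary-output channels, our worst-case bounds on the trade-off match up to a constant. Among approximations by a leakage, our construction is asymptotically optimal within a factor of two for each fixed integer $2\alpha\ge2$ (Theorem~\ref{thm:leaklower}).

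Informally, the modified row of a symbol $x$ describes what a learner predicts after a few transmissions of $x$. If a set of symbols has small capacity, a few transmissions reveal little about which of them was sent. Averaging the predictions \emph{geometrically} turns this bound on average information into a pointwise bound, which is what maximal leakage requires.

\section{Problem Formulation}

\paragraph*{Notation}
Logarithms are natural, $[q]:=\{1,\dots,q\}$, and $P^j$ is the $j$-fold product of a distribution $P$. For a distribution $P$ and a nonnegative vector $U$, we write $\kl{P}{U}:=\sum_yP(y)\log(P(y)/U(y))$. The Hellinger distance of two nonnegative vectors is $h(U,U'):=\|\sqrt U-\sqrt{U'}\|_2$. For distributions, we use the standard facts that $h^2\le\mathrm D\le\chi^2$, that total variation is at most $h$, and that $h^2$ is convex and subadditive over products. Inequalities between vectors are entrywise.

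A DMC $W$ has finite alphabets $\X$ and $\Y$, with $n:=|\X|$, and rows $W_x:=W(\cdot|x)$. By the minimax capacity theorem \cite{kemperman}, every nonempty $\R\subseteq\X$ satisfies
\begin{equation}\label{eq:minimax}
C(\R)=\min_Q\max_{x\in\R}\kl{W_x}{Q},
\end{equation}
where $Q$ ranges over distributions on $\Y$. We denote the minimizer by $Q_\R$ and set $C(\emptyset):=0$.

\begin{definition}[Submodular Functions and Polymatroids]
A function $g:2^\X\to\mathbb R$ is submodular if, for all $\A,\B\subseteq\X$,
\begin{equation}\label{eq:sub}
g(\A)+g(\B)\ge g(\A\cup\B)+g(\A\cap\B).
\end{equation}
It is a polymatroid if it is also nondecreasing and $g(\emptyset)=0$.
\end{definition}

A function on nonempty sets that satisfies \eqref{eq:sub} whenever $\A\cap\B\ne\emptyset$ becomes submodular if $g(\emptyset)$ is chosen sufficiently negative. We call such functions submodular as well. Each single inequality \eqref{eq:sub} almost holds for capacity.

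\begin{observation}\label{obs:local}
For nonempty $\A$ and $\B$, we have $e^{C(\A\cup\B)}\le e^{C(\A)}+e^{C(\B)}$. Hence $C$ violates \eqref{eq:sub} by at most $\log2$.
\end{observation}

For the first claim, use in \eqref{eq:minimax} the mixture of $Q_\A$ and $Q_\B$ with weights proportional to $e^{C(\A)}$ and $e^{C(\B)}$. The second follows because $C(\A\cap\B)\le\min\{C(\A),C(\B)\}$. Our interest is in the global counterpart of this observation.

\begin{definition}[Submodular Surrogate]
Let $\alpha\ge1$ and $\beta\ge0$. An $(\alpha,\beta)$-surrogate for $W$ is a submodular function $g$ such that, for all nonempty $\R\subseteq\X$,
\[
C(\R)-\beta\le g(\R)\le\alpha\,C(\R).
\]
\end{definition}

In particular, a submodular $g$ is within additive distance $\varepsilon$ of $C$ on nonempty sets exactly when $g-\varepsilon$ is a $(1,2\varepsilon)$-surrogate.

Two questions guide the paper. \textit{For which pairs $(\alpha,\beta)$ does every DMC with $n$ inputs have a surrogate? What factor is needed if no additive error is allowed?} The second question needs a normalization. Single symbols have capacity zero, and a polymatroid that vanishes on singlet"ons vanishes everywhere. We treat both natural remedies, namely adding one nat to $C$, and fixing a symbol $x_0$ that is always in use.

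\section{Theoretical Guarantees on Submodular Approximation}

In this section, we construct surrogates for arbitrary DMCs. They are built from the following functions.

\begin{definition}[Leakage of a Matrix]
Let $V$ be a nonnegative matrix with nonzero rows $V_x$, $x\in\X$, which need not sum to one. Its leakage on a nonempty set $\R$ is
\[
L_V(\R):=\log\sum_y\max_{x\in\R}V_x(y).
\]
\end{definition}

With the value $0$ on the empty set, $e^{L_V}$ is a polymatroid, because each of its summands is one. Applying a nondecreasing concave function to a polymatroid preserves \eqref{eq:sub}. Thus $L_V$ is submodular.

\subsection{Approximating Capacity by a Leakage}

\begin{theorem}\label{thm:leak}
Let $W$ be a DMC with $n$ inputs and let $\alpha\ge1$.
\begin{enumerate}
\item[(a)] There is an $n\times|\Y|$ matrix $V$ such that, for all nonempty $\R$,
\[
C(\R)-\frac{\log n}{\lfloor2\alpha\rfloor+1}\le L_V(\R)\le\alpha\,C(\R).
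\]
\item[(b)] If $W$ is a product of $T$ channels with at most $m$ outputs each, there is a matrix $V$ for which $L_V$ is an $(\alpha,T(m-1)/\alpha)$-surrogate, regardless of the input alphabets.
\end{enumerate}
\end{theorem}

For $\alpha=1$, part (a) gives $n^{-1/3}e^C\le e^{L_V}\le e^C$. It also shows that $C$ is within additive distance $\frac16\log n$ of a submodular function on nonempty sets.

\begin{proof}[Sketch of the Proof]
A \emph{predictor} of order $j\ge0$ assigns to each string $z\in\Y^j$ a distribution $\widehat Q_z$ on $\Y$. Its geometric mean under the input $x$ is the vector
\begin{equation}\label{eq:geo}
U_x(y):=\exp\Big(\E_{Z\sim W_x^j}\log\widehat Q_Z(y)\Big),
\end{equation}
where $\exp(-\infty)=0$. It has the following two properties.

\begin{lemma}\label{lem:geo}
For every predictor of order $j$ and every $x$,
\begin{equation}\label{eq:risk}
\kl{W_x}{U_x}=\E_{Z\sim W_x^j}\kl{W_x}{\widehat Q_Z}.
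\end{equation}
Moreover, for every distribution $Q$ there is a distribution $\bar Q$ such that, for all $x$ with $\kl{W_x}{Q}<\infty$,
\begin{equation}\label{eq:dom}
U_x\le e^{j\kl{W_x}{Q}}\,\bar Q.
\end{equation}
\end{lemma}

By \eqref{eq:risk}, the leakage of $U$ falls short of capacity by at most the worst-case risk of the predictor. By \eqref{eq:dom} with $Q=Q_\R$, it is at most $jC(\R)$. For (a), we combine the Bayes predictors of orders $0,\dots,\lfloor2\alpha\rfloor$, whose risks sum to at most $\log n$. For (b), we use Laplace's rule in each component. The details are in Appendices~\ref{app:geo} and~\ref{app:leak}.
\end{proof}

The cumulative risk bound is the classical argument used in \cite{yang}, and \eqref{eq:risk} underlies the bias-variance decomposition of \cite{heskes}. Inequality \eqref{eq:dom} is a change of measure of Donsker--Varadhan type. Its use here is reminiscent of the substate theorem \cite{jain}, which also converts a divergence bound into domination after modifying a distribution. There the modification depends on $Q$. Here one vector $U_x$ serves every $Q$, and therefore every subset $\R$.

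\subsection{Approximation Without Additive Loss}

An additive error is uninformative for very noisy channels. The second part of the next result applies however small the capacities are.

\begin{theorem}\label{thm:mult}
Let $W$ be a DMC with $n$ inputs.
\begin{enumerate}
\item[(a)] There is a polymatroid $g$ such that, for all nonempty $\R$,
\[
1+C(\R)\le g(\R)\le12+8\sqrt{C(\R)\log n}.
\]
In particular, $g\le(12+4\sqrt{\log n})(1+C)$.
\item[(b)] Let $n\ge2$ and $x_0\in\X$, and put $F(\R):=C(\R\cup\{x_0\})$. There is a polymatroid $g$ such that, for all $\R$,
\[
F(\R)\le g(\R)\le c\sqrt{\log n}\;F(\R),
\]
where $c$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of the Proof]
For (a), we truncate the polymatroids $e^{L_V}$ of Theorem~\ref{thm:leak} so that each detects whether capacity exceeds one dyadic level, and we add the results. For (b), we group the symbols by their Hellinger distance from $W_{x_0}$. A symbol at squared distance about $1/N$ is transmitted $N$ times, which brings its group to a scale where (a) is informative. The contributions of the groups form a geometric series. See Appendix~\ref{app:mult}.
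\end{proof}

\section{Limits of Submodular Approximation}

We now turn to lower bounds, first for all submodular functions and then for leakages.

\subsection{Bounds for Arbitrary Submodular Functions}

Consider the binary-output channel with inputs $0,\dots,\ell$ in which input $i$ produces the output $1$ with probability $\sin^2(\pi i/(2\ell))$. Let $W^{(\ell,T)}$ be the product of $T\ge1$ copies of it, so that $n=(\ell+1)^T$. The functions $g$ below need not be monotone or efficiently computable.

\begin{theorem}\label{thm:lower}
The channel $W^{(\ell,T)}$ has the following properties.
\begin{enumerate}
\item[(a)] If $\alpha\ge1$ and $\ell=\lceil7\alpha\rceil$, every $(\alpha,\beta)$-surrogate has $\beta\ge T/(21\alpha)$.
\item[(b)] If $\ell=2$, every submodular $g$ satisfies
\[
\max_{\R\ne\emptyset}|g(\R)-C(\R)|\ge\frac T4\log\frac{32}{25}>0.056\log n.
\]
If a submodular $g$ satisfies $e^C\le g\le\Delta e^C$ on nonempty sets, then $\Delta\ge(6/5)^T>n^{0.165}$.
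\item[(c)] Let $\ell=\lceil\sqrt T\rceil$, and let $F(\R)$ be either $1+C(\R)$, or $C(\R\cup\{x_0\})$ for any fixed $x_0$. If $\Delta\ge1$ and a submodular $g$ satisfies $F\le g\le\Delta F$ on nonempty sets, then $\Delta\ge\sqrt T/11$.
\end{enumerate}
\end{theorem}

By (a) and Theorem~\ref{thm:leak}(b), the least $\beta$ that suffices for all products of $T$ binary-output channels lies between $T/(21\alpha)$ and $T/\alpha$.

Adding duplicate rows preserves the lower bounds in terms of $T$, so they extend to every larger number of inputs. Let $\beta^\star(n,\alpha)$ be the least $\beta$ that suffices for all DMCs with $n$ inputs. Since $\lceil7\alpha\rceil+1\le9\alpha$,
\begin{equation}\label{eq:tradeoff}
\frac1{21\alpha}\left\lfloor\frac{\log n}{\log(9\alpha)}\right\rfloor\le\beta^\star(n,\alpha)\le\frac{\log n}{2\alpha}.
\end{equation}
In (c), we can take $T$ of order $\log n/\log\log n$. The approximation factors in Theorem~\ref{thm:mult} are therefore optimal up to $O(\sqrt{\log\log n})$.

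\begin{proof}[Sketch of the Proof]
Submodular functions grow at most linearly along a chain of overlapping pairs, whereas capacity is quadratic in small distances. The following inequality lets this discrepancy accumulate over all $T$ coordinates.

\begin{lemma}\label{lem:box}
Let $\mathsf A=\mathsf A_1\times\dots\times\mathsf A_T$, where the factors are independent and uniform over the $\ell$ pairs $\{i-1,i\}$, $i\in[\ell]$. Let $\mathsf B=\mathsf B_1\times\dots\times\mathsf B_T$, where the factors are independent and uniform over the $\ell$ sets $\{0,\dots,\ell\},\{1\},\dots,\{\ell-1\}$. Then $\E g(\mathsf A)\ge\E g(\mathsf B)$ for every submodular $g$.
\end{lemma}

The set $\mathsf A$ has capacity $O(T/\ell^2)$, while $\mathsf B$ has mean capacity of order $T/\ell$. Every submodular function thus ranks them in the wrong order on average. See Appendices~\ref{app:box} and~\ref{app:lower}.
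\end{proof}

Comparing short moves in all coordinates with long moves in a few is also the pattern of the metric cotype inequality of Mendel and Naor \cite{mendel}.

\subsection{Bounds for Leakages}

For surrogates of the form $L_V$, the factor $\log(9\alpha)$ in \eqref{eq:tradeoff} can be removed when $\alpha$ is fixed and $n$ is large. Let $H_q:=\sum_{a=1}^q1/a$.

\begin{theorem}\label{thm:leaklower}
Let $q,d\ge2$ be integers. Consider the channel with inputs $x\in[q]^d$ whose output is $(i,x_i)$, with $i$ uniform on $[d]$. If $L_V$ is an $(\alpha,\beta)$-surrogate, for a matrix $V$ with any finite number of columns, then
\[
\beta\ge\Big(1-\frac\alpha d\Big)\log q-\alpha\log H_q-d\log(4H_q).
\]
In particular, if $d=2\alpha$ is fixed and $q\to\infty$, then $\beta\ge(1-o(1))(\log n)/(4\alpha)$.
\end{theorem}

\begin{proof}[Sketch of the Proof]
The diagonal of $[q]^d$ has capacity $\log q$. The set of points whose coordinates have product at most $q$ has capacity at most $\frac1d\log q+\log H_q$. After a random relabeling of each coordinate, the second set meets any fixed set almost as often as the first. A leakage cannot separate them. See Appendix~\ref{app:leaklower}.
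\end{proof}

Index sets of bounded product play a similar role for polynomials in the cone-size method of \cite{forbes}.

\section{Conclusion}

We measured the distance of capacity from submodularity. In the worst case over DMCs with $n$ inputs, the additive distance is $\Theta(\log n)$, and the multiplicative distance with one symbol fixed is $(\log n)^{1/2+o(1)}$. The upper bounds come from approximating the capacities of all subchannels by the leakage of one matrix.

Two gaps remain for general channels: the factor $\log(9\alpha)$ in \eqref{eq:tradeoff}, and the related factor $\sqrt{\log\log n}$ in the multiplicative distance. We also have not determined the exact exponent for approximating $e^C$, which lies between $0.165$ and $1/3$. Our lower bounds concern approximation of the whole set function. They do not exclude good guarantees for selection algorithms that work with $C$ directly.

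\begin{thebibliography}{99}

\bibitem{egger}
M.~Egger, R.~Bitar, A.~Wachter-Zeh, D.~G\"und\"uz, and N.~Weinberger, ``Capacity-maximizing input symbol selection for discrete memoryless channels,'' arXiv:2407.01263, 2024.

\bibitem{mezghani}
A.~Mezghani, M.~T. Ivrlac, and J.~A. Nossek, ``Achieving near-capacity on large discrete memoryless channels,'' arXiv:1010.5526, 2010.

\bibitem{konar}
A.~Konar and N.~D. Sidiropoulos, ``A simple and effective approach for transmit antenna selection in multiuser massive MIMO leveraging submodularity,'' \emph{IEEE Transactions on Signal Processing}, vol.~66, no.~18, 2018.

\bibitem{chierichetti}
F.~Chierichetti, A.~Dasgupta, and R.~Kumar, ``On additive approximate submodularity,'' \emph{Theoretical Computer Science}, vol.~922, 2022.

\bibitem{goemans}
M.~X. Goemans, N.~J.~A. Harvey, S.~Iwata, and V.~Mirrokni, ``Approximating submodular functions everywhere,'' in \emph{ACM-SIAM Symposium on Discrete Algorithms (SODA)}, 2009.

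\bibitem{badanidiyuru}
A.~Badanidiyuru, S.~Dobzinski, H.~Fu, R.~Kleinberg, N.~Nisan, and T.~Roughgarden, ``Sketching valuation functions,'' in \emph{ACM-SIAM Symposium on Discrete Algorithms (SODA)}, 2012.

\bibitem{sibson}
R.~Sibson, ``Information radius,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, vol.~14, 1969.

\bibitem{shtarkov}
Y.~M. Shtarkov, ``Universal sequential coding of single messages,'' \emph{Problems of Information Transmission}, vol.~23, no.~3, 1987.

\bibitem{issa}
I.~Issa, A.~B. Wagner, and S.~Kamath, ``An operational approach to information leakage,'' \emph{IEEE Transactions on Information Theory}, vol.~66, no.~3, 2020.

\bibitem{barman}
S.~Barman and O.~Fawzi, ``Algorithmic aspects of optimal channel coding,'' \emph{IEEE Transactions on Information Theory}, vol.~64, no.~2, 2018.

\bibitem{kemperman}
J.~H.~B. Kemperman, ``On the Shannon capacity of an arbitrary channel,'' \emph{Indagationes Mathematicae (Proceedings)}, vol.~77, no.~2, 1974.

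\bibitem{yang}
Y.~Yang and A.~Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Annals of Statistics}, vol.~27, no.~5, 1999.

\bibitem{heskes}
T.~Heskes, ``Bias/variance decompositions for likelihood-based estimators,'' \emph{Neural Computation}, vol.~10, no.~6, 1998.

\bibitem{jain}
R.~Jain, J.~Radhakrishnan, and P.~Sen, ``A property of quantum relative entropy with an application to privacy in quantum communication,'' \emph{Journal of the ACM}, vol.~56, no.~6, 2009.

\bibitem{mendel}
M.~Mendel and A.~Naor, ``Metric cotype,'' \emph{Annals of Mathematics}, vol.~168, no.~1, 2008.

\bibitem{forbes}
M.~A. Forbes, S.~Ghosh, and N.~Saxena, ``Towards blackbox identity testing of log-variate circuits,'' in \emph{International Colloquium on Automata, Languages, and Programming (ICALP)}, 2018.

\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem:geo}}\label{app:geo}

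\begin{proof}
Identity \eqref{eq:risk} follows by substituting \eqref{eq:geo} and exchanging the sum over $y$ with the expectation.

For \eqref{eq:dom}, let $\bar Q:=\sum_zQ^j(z)\widehat Q_z$. This is a distribution that does not depend on $x$. Fix $x$ with $\kl{W_x}{Q}<\infty$ and $y$ with $U_x(y)>0$. By Jensen's inequality,
\begin{align*}
\log U_x(y)-j\kl{W_x}{Q}
&=\E_{Z\sim W_x^j}\log\frac{\widehat Q_Z(y)Q^j(Z)}{W_x^j(Z)}\\
&\le\log\bar Q(y).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:leak}}\label{app:leak}

\begin{proof}
For any matrix $V$ with columns indexed by $\Y$, the vector $e^{-L_V(\R)}\max_{x\in\R}V_x$ is a distribution. Using it in \eqref{eq:minimax} gives
\begin{equation}\label{eq:lowside}
C(\R)\le L_V(\R)+\max_{x\in\R}\kl{W_x}{V_x}.
\end{equation}

\emph{Part (a).} Let $N:=\lfloor2\alpha\rfloor+1$ and $P:=\frac1n\sum_xW_x^N$. For $0\le j<N$ and $z\in\Y^j$, let $\widehat Q_z$ be the conditional law under $P$ of letter $j+1$ given the prefix $z$. It is chosen arbitrarily if the prefix has probability zero. Let $U_x^{(j)}$ be the vector \eqref{eq:geo} for this predictor of order $j$, and define
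\[
V_x(y):=\prod_{j=0}^{N-1}U_x^{(j)}(y)^{1/N}.
\]
By \eqref{eq:risk}, the chain rule, and $P\ge W_x^N/n$,
\begin{align*}
\kl{W_x}{V_x}
&=\frac1N\sum_{j=0}^{N-1}\E_{Z\sim W_x^j}\kl{W_x}{\widehat Q_Z}\\
&=\frac1N\kl{W_x^N}{P}\le\frac{\log n}N.
\end{align*}
In particular the rows of $V$ are nonzero, and \eqref{eq:lowside} gives the lower bound.

For the upper bound, apply \eqref{eq:dom} with $Q=Q_\R$ to each predictor, obtaining distributions $\bar Q_0,\dots,\bar Q_{N-1}$. The mean of $0,\dots,N-1$ is $(N-1)/2\le\alpha$. Hence, for $x\in\R$, the inequality of arithmetic and geometric means yields
\[
V_x\le e^{\alpha C(\R)}\prod_{j=0}^{N-1}\bar Q_j^{1/N}
\le e^{\alpha C(\R)}\frac1N\sum_{j=0}^{N-1}\bar Q_j.
\]
Maximizing over $x\in\R$ and summing over $y$ proves $L_V(\R)\le\alpha C(\R)$.

\emph{Part (b).} Let $j:=\lfloor\alpha\rfloor$. Consider $j$ independent samples from a distribution $p$ on $m'\le m$ letters, with counts $K_y$. Laplace's rule predicts $\hat p(y):=(K_y+1)/(j+m')$. For $p(y)>0$,
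\[
\E\frac1{K_y+1}=\frac{1-(1-p(y))^{j+1}}{(j+1)p(y)}\le\frac1{(j+1)p(y)}.
\]
Jensen's inequality then gives the standard estimate
\[
\E\kl{p}{\hat p}\le\log\sum_y\E\frac{p(y)^2}{\hat p(y)}
\le\log\frac{j+m'}{j+1}\le\frac{m-1}\alpha.
\]
Let $\widehat Q_z$ be the product of these predictions over the $T$ components, and let $V:=U$ be given by \eqref{eq:geo}. Divergence is additive over products, so \eqref{eq:risk} gives $\kl{W_x}{V_x}\le T(m-1)/\alpha$. The lower bound follows from \eqref{eq:lowside}. The upper bound $L_V(\R)\le jC(\R)$ follows from \eqref{eq:dom} with $Q=Q_\R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mult}}\label{app:mult}

\begin{proof}[Proof of part (a)]
Write $\Lambda:=\log n$, and let $b$ range over those of the numbers $1,2,4,\dots$ that are at most $\Lambda/2$. Theorem~\ref{thm:leak}(a) with $\alpha=\Lambda/(2b)$ provides a polymatroid $f_b$ such that, on nonempty sets,
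\[
e^{C-b}\le f_b\le e^{\Lambda C/(2b)}.
\]
The function $\varphi_b:=\min\{1,e^{-b}f_b\}$ is a polymatroid. It equals $1$ if $C\ge2b$, and it is at most $e^{-b/2}$ if $b\ge\sqrt{\Lambda C}$. Define the polymatroid
\[
g(\R):=3\cdot\mathbf 1\{\R\ne\emptyset\}+4\sum_bb\,\varphi_b(\R).
\]

Fix a nonempty $\R$. If $C(\R)\le2$, then $g(\R)\ge3\ge1+C(\R)$. Otherwise, let $b$ be the largest power of two with $b\le C(\R)/2$. It occurs in the sum because $C(\R)\le\Lambda$, and so $g(\R)\ge3+4b\ge1+C(\R)$.

For the upper bound, the values $b<\sqrt{\Lambda C(\R)}$ sum to at most $2\sqrt{\Lambda C(\R)}$. The remaining terms of $\sum_bb\varphi_b(\R)$ total at most $\sum_{i\ge0}2^ie^{-2^{i-1}}<2.1$. Thus $g(\R)\le12+8\sqrt{\Lambda C(\R)}$.
\end{proof}

For part (b), write $W_0:=W_{x_0}$ and $\eta_x:=h^2(W_x,W_0)\le2$. Partition the symbols with $\eta_x>0$ into $\X_1:=\{x:\eta_x>1/32\}$ and
\[
\X_N:=\Big\{x:\frac1{32N}<\eta_x\le\frac1{16N}\Big\},\qquad N=2,4,8,\dots
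\]
Let $C_N$ be the capacity function of the channel with inputs $\X_N$ and rows $W_x^N$. Given $\R$, put $\R_N:=\R\cap\X_N$, and call $N$ \emph{active} if $\R_N\ne\emptyset$. We rely on the following lemma.

\begin{lemma}\label{lem:shell}
For active $N$, let $\delta_N:=(1+C_N(\R_N))/N$, and let $\delta$ be the sum of these numbers. Then $F(\R)\le296\,\delta$.
\end{lemma}

\begin{proof}
Fix an active $N$, and let $P$ be the minimizer in \eqref{eq:minimax} for $C_N(\R_N)$. For a string $z$ of length less than $N$, let $\widehat Q_z$ be the conditional law under $P$ of the letter following the prefix $z$, chosen arbitrarily if undefined. Let $\nu_x$ be the law of the string obtained by drawing $j$ uniformly from $\{0,\dots,N-1\}$ and then $Z\sim W_x^j$. For $x\in\R_N$, the chain rule gives
\[
\E_{Z\sim\nu_x}\kl{W_x}{\widehat Q_Z}=\frac1N\kl{W_x^N}{P}\le\delta_N.
\]
By Markov's inequality, the set
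\[
\G_x:=\{z:\kl{W_x}{\widehat Q_z}\le4\delta_N\}
\]
has $\nu_x(\G_x)\ge3/4$. For $j<N$, we have $h^2(W_x^j,W_0^j)\le j\eta_x\le1/16$. The total variation between $\nu_x$ and $\nu_{x_0}$ is therefore at most $1/4$, and $\nu_{x_0}(\G_x)\ge1/2$.

Since $\eta_x\le2/N\le2\delta_N$, the triangle inequality gives, for $z\in\G_x$,
\[
h^2(\widehat Q_z,W_0)\le(2+\sqrt2)^2\delta_N\le12\delta_N.
\]
Let $\G$ be the union of the sets $\G_x$ over $x\in\R_N$. With $Z\sim\nu_{x_0}$, define the distributions
\[
P_x:=\E[\widehat Q_Z\mid Z\in\G_x],\qquad M_N:=\E[\widehat Q_Z\mid Z\in\G].
\]
Then $P_x\le2M_N$. By convexity, $\kl{W_x}{P_x}\le4\delta_N$, and both $h^2(P_x,W_0)$ and $h^2(M_N,W_0)$ are at most $12\delta_N$.

Now let $M$ be the entrywise maximum of $W_0$ and of the vectors $M_N$ for active $N$. Each entry of $M$ is the corresponding entry of one of these vectors, so
\[
h^2(M,W_0)\le\sum_Nh^2(M_N,W_0)\le12\delta.
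\]
For symbols with $\eta_x=0$, including $x_0$, set $P_x:=W_0$. Every $x\in\R\cup\{x_0\}$ now satisfies
\[
\kl{W_x}{P_x}\le4\delta,\quad P_x\le2M,\quad h^2(P_x,M)\le48\delta.
\]
Let $s:=\sum_yM(y)$, and take the sums below over the support of $M$. By Jensen's inequality and $\log t\le t-1$,
\begin{align*}
\kl{W_x}{M/s}
&=2\kl{W_x}{P_x}+\E_{W_x}\log\frac{P_x^2}{MW_x}+\log s\\
&\le8\delta+\log\sum_y\frac{P_x(y)^2}{M(y)}+\log s\\
&\le8\delta+\sum_y\frac{(P_x(y)-M(y))^2}{M(y)}\\
&\le8\delta+(1+\sqrt2)^2h^2(P_x,M)\le296\,\delta,
\end{align*}
where the last line uses $P_x\le2M$. The claim follows from \eqref{eq:minimax}.
\end{proof}

\begin{proof}[Proof of part (b)]
For each nonempty $\X_N$, let $g_N$ be the polymatroid that part (a) provides for $C_N$. Then
\[
g(\R):=296\sum_N\frac{g_N(\R_N)}N
\]
is a polymatroid, and $g\ge F$ by Lemma~\ref{lem:shell}.

For the upper bound, fix $\R$, abbreviate $F:=F(\R)$, and let $Q:=Q_{\R\cup\{x_0\}}$. Using $Q^N$ in \eqref{eq:minimax} shows that $C_N(\R_N)\le NF$. Hence
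\[
\frac{g_N(\R_N)}N\le\frac{12}N+8\sqrt{\frac{F\log n}N}.
\]
If $N$ is active and $x\in\R_N$, then
\[
\frac1{32N}<\eta_x\le\big(h(W_x,Q)+h(W_0,Q)\big)^2\le4F.
\]
Thus every active $N$ satisfies $1/N<128F$. Summing over the active powers of two gives $\sum1/N\le256F$ and $\sum N^{-1/2}\le39\sqrt F$. Inactive terms vanish, so
\[
g(\R)\le296\big(3072+312\sqrt{\log n}\big)F.
\]
Since $n\ge2$, this is at most $c\sqrt{\log n}\,F$ for an absolute constant $c$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:box}}\label{app:box}

\begin{proof}
Let $T=1$. For $1\le i<\ell$, inequality \eqref{eq:sub} gives
\begin{align*}
&g(\{0,\dots,i\})+g(\{i,i+1\})\\
&\qquad\ge g(\{0,\dots,i+1\})+g(\{i\}).
\end{align*}
Adding these inequalities and cancelling common terms yields
\[
\sum_{i=1}^\ell g(\{i-1,i\})\ge g(\{0,\dots,\ell\})+\sum_{i=1}^{\ell-1}g(\{i\}),
\]
which is the claim after division by $\ell$.

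For general $T$, fix nonempty sets in all coordinates but one. The map from the remaining factor to the product set preserves unions and intersections, so $g$ is submodular as a function of that factor. Take $\mathsf A$ and $\mathsf B$ independent, and replace $\mathsf A_t$ by $\mathsf B_t$ for $t=1,\dots,T$ in turn. Conditionally on the other factors, the case $T=1$ shows that no replacement increases the expectation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
For a channel with two rows $P$ and $P'$, use their average in \eqref{eq:minimax}. Since $\mathrm D\le\chi^2$, the capacity is at most
\[
\sum_y\frac{(P(y)-P'(y))^2}{2(P(y)+P'(y))}\le h^2(P,P').
\]
The square roots of adjacent rows of $W^{(\ell,1)}$ are unit vectors at angle $\pi/(2\ell)$. Each pair $\{i-1,i\}$ therefore has capacity at most $\pi^2/(4\ell^2)$. The full set $\{0,\dots,\ell\}$ has capacity $\log2$, and singletons have capacity zero. Capacity is additive over product channels, so the sets of Lemma~\ref{lem:box} satisfy
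\begin{equation}\label{eq:caps}
C(\mathsf A)\le\frac{\pi^2T}{4\ell^2},\qquad\E C(\mathsf B)=\frac{T\log2}\ell.
\end{equation}

\emph{Part (a).} Lemma~\ref{lem:box} gives $\alpha\E C(\mathsf A)\ge\E C(\mathsf B)-\beta$. With $u:=\alpha/\ell\in[1/8,1/7]$, we obtain from \eqref{eq:caps} that
\[
\beta\ge\frac T\alpha\Big(u\log2-\frac{\pi^2u^2}4\Big).
\]
The expression in parentheses is concave in $u$ and exceeds $0.048>1/21$ at both endpoints.

\emph{Part (b).} For $\ell=2$, each adjacent pair has, up to exchanging the outputs, the rows $(1,0)$ and $(\frac12,\frac12)$. Both have divergence $\log\frac54$ from their mixture $(\frac45,\frac15)$, so the pair has capacity $\log\frac54$. Thus $C(\mathsf A)=T\log\frac54$. If $|g-C|\le\varepsilon$ on nonempty sets, Lemma~\ref{lem:box} gives
\[
2\varepsilon\ge\frac T2\log2-T\log\frac54=\frac T2\log\frac{32}{25}.
\]
If $e^C\le g\le\Delta e^C$, the same lemma gives
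\[
\Delta(5/4)^T\ge\E e^{C(\mathsf B)}=(3/2)^T.
\]
The numerical forms follow from $n=3^T$.

\emph{Part (c).} Both choices of $F$ satisfy $C\le F\le1+C$, the second by Observation~\ref{obs:local}. Since $\sqrt T\le\ell\le2\sqrt T$, Lemma~\ref{lem:box} and \eqref{eq:caps} yield
\[
\Delta\Big(1+\frac{\pi^2}4\Big)\ge\E g(\mathsf A)\ge\E g(\mathsf B)\ge\frac{\log2}2\sqrt T.
\]
Hence $\Delta\ge\sqrt T/11$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:leaklower}}\label{app:leaklower}

Let $\sigma=(\sigma_1,\dots,\sigma_d)$ consist of independent uniform permutations of $[q]$, acting coordinatewise on $[q]^d$. For real $K\ge1$, define
\[
\Gamma_d(K):=\{a\in[q]^d:a_1a_2\cdots a_d\le K\}.
\]

\begin{lemma}\label{lem:hit}
Every set $\cS\subseteq[q]^d$ of density $\mu:=|\cS|/q^d$ satisfies
\[
\Pr\big(\sigma\Gamma_d(K)\cap\cS\ne\emptyset\big)\ge(4H_q)^{-d}\min\{1,K\mu\}.
\]
\end{lemma}

\begin{proof}
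We use induction on $d$, for all $K\ge1$ at once. For $d=0$, the space is one point and the claim is immediate.

For $d\ge1$, slice $\cS$ by its last coordinate, and order the densities of the slices as $\nu_1\ge\dots\ge\nu_q$. Choose $r$ to maximize $r\nu_r$, and put $\theta:=r/q$ and $\nu:=\nu_r$. Then
\[
\mu=\frac1q\sum_{i=1}^q\nu_i\le H_q\theta\nu.
\]
Let $k:=\lfloor\min\{K,1/\theta\}\rfloor$. We have $1\le k\le q$, $k\theta\le1$, and $k\theta\ge\frac12\min\{K\theta,1\}$.

The values $\sigma_d(1),\dots,\sigma_d(k)$ include the label of one of the $r$ densest slices with probability at least $1-(1-\theta)^k\ge k\theta/2$. Condition on such a $\sigma_d$ and fix one such slice. If the image of $\Gamma_{d-1}(K/k)$ under the other permutations meets this slice, then $\sigma\Gamma_d(K)$ meets $\cS$. By independence and induction, the probability in the lemma is at least $(4H_q)^{-(d-1)}$ times
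\begin{align*}
\frac{k\theta}2\min\Big\{1,\frac{K\nu}k\Big\}
&=\frac12\min\{k\theta,K\theta\nu\}\\
&\ge\frac14\min\{1,K\theta\nu\}\ge\frac{\min\{1,K\mu\}}{4H_q},
\end{align*}
where we used $\nu\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leaklower}]
Let $\Gamma:=\Gamma_d(q)$ and $\mathcal D:=\{(a,\dots,a):a\in[q]\}$. The $q$ rows indexed by $\sigma\mathcal D$ have disjoint supports, so $C(\sigma\mathcal D)=\log q$. For $\sigma\Gamma$, use in \eqref{eq:minimax} the distribution $Q(i,\sigma_i(a)):=1/(d\,aH_q)$. This gives
\[
C(\sigma\Gamma)\le\max_{a\in\Gamma}\frac1d\sum_{i=1}^d\log(a_iH_q)\le\frac{\log q}d+\log H_q.
\]

Each point $\sigma(a,\dots,a)$ is uniform on $[q]^d$, so $\sigma\mathcal D$ meets a set of density $\mu$ with probability at most $\min\{1,q\mu\}$. By Lemma~\ref{lem:hit}, every $\cS$ therefore satisfies
\[
\Pr(\sigma\Gamma\cap\cS\ne\emptyset)\ge(4H_q)^{-d}\Pr(\sigma\mathcal D\cap\cS\ne\emptyset).
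\]
With $\cS_{y,t}:=\{x:V_x(y)>t\}$, we can write
\[
e^{L_V(\R)}=\sum_y\int_0^\infty\mathbf 1\{\R\cap\cS_{y,t}\ne\emptyset\}\,dt.
\]
Taking expectations and applying the two surrogate inequalities yields
\begin{align*}
\big(q^{1/d}H_q\big)^\alpha&\ge\E e^{L_V(\sigma\Gamma)}\\
&\ge(4H_q)^{-d}\,\E e^{L_V(\sigma\mathcal D)}\ge(4H_q)^{-d}qe^{-\beta}.
\end{align*}
Taking logarithms proves the bound. Its asymptotic form follows from $\log n=d\log q$ and $H_q\le1+\log q$.
\end{proof}

\end{document}
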